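# One Sparse Orthonormal Transform for All Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Karhunen–Loeve transform (KLT) is optimal for linear approximation at every number of terms. The best orthonormal transform for nonlinear approximation changes with that number. We show that a single transform nevertheless suffices, up to a constant factor in error and a dimension-free loss in sparsity. Every finite-energy source in $\mathbb R^N$ has one orthonormal transform whose error with $\Phi(n,\epsilon)$ terms is at most 34 times the best $n$-term error, plus a fraction $\epsilon$ of the energy, for all $n$ and $\epsilon$ at once. The function $\Phi$ depends on neither $N$ nor the source, but our bound on it is of tower type. For training ensembles we also give a randomized design that needs no target rate, has the complexity of PCA, and only mixes KLT vectors of comparable variance. It has a singly exponential loss in sparsity, and turns a relative error $\gamma$ into $O(\gamma^{1/7})$. When the retained coefficients of the competing transform are uncorrelated, this loss is polynomial in $n$ for fixed $\gamma$. Finally, we prove that the factor 34 cannot be replaced by any number below 4/3, and that $\Phi$ cannot be polynomial in $n$ and $1/\epsilon$.**

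***Index Terms*— Sparse orthonormal transforms, nonlinear approximation, Karhunen–Loeve transform, embedded coding, volume sampling.**

## I. Introduction

A transform is normally chosen before the rate at which it will be used. An embedded coder, for instance, produces one bit-stream that may be cut anywhere [2]. Linear approximation handles this well, because the KLT is optimal however many coefficients are kept.

Sezer, Guleryuz and Altunbasak [1] proposed the sparse orthonormal transform (SOT) as the counterpart of the KLT for nonlinear approximation. It minimizes distortion plus $\lambda$ times the number of nonzero coefficients. They proved that it reduces to the KLT on Gaussian processes. In general, however, their definition gives a family of transforms indexed by $\lambda$, and their design algorithm anneals toward one target value. This paper asks whether the whole family can be replaced by one transform.

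Earlier guarantees fall into two categories. The first assumes a model. For Gaussian sources, the KLT is within a constant factor of the best $n$-term error for every $n$ [3] (see [4] for recent progress). For sources generated from a hidden basis with suitably random sparse coefficients, that basis can be recovered [5], [6]. Here the model itself supplies a basis that is good at all rates.

The second category allows arbitrary data. The closest published result that we know is due to Bhaskara and Tai [7]. For given $n$ and $\epsilon$, they come within $\epsilon$ of the error of a promised $n$-term representation with bounded coefficients, using $O(n^2/\epsilon^4)$ terms. Their dictionary is enlarged, is not orthonormal, and is built for that one level. Three points remain open.

- *Rate Independence:* Does an arbitrary source have one orthonormal transform that is good at all levels? Analogous statements hold for rate–distortion codes [8] and for $k$-median clustering [9], [10]. Theorem 1 answers the question affirmatively, with a dimension-free loss in sparsity.
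- *Compatibility:* Can such a transform be computed, and can it keep the benefits of the KLT? Theorem 2 achieves both for training ensembles, with a weaker error bound.
- *Cost:* How much must be lost? Theorems 3 and 4 show that both a constant factor in error and a superpolynomial number of terms are unavoidable. These bounds use no complexity assumption.

Our results concern $n$-term error rather than coded bit-rate. The upper bounds are informative when $N$ is very large, and we make no claim about small image blocks.

Section II defines rate-independent transforms and proves that they exist. Section III gives the efficient design. Section IV establishes the lower bounds, and Section V concludes. Longer proofs are in the appendices.

## II. Rate-Independent Transforms

### A. Preliminaries

Let $x$ $(N\times1)$ be a random vector with $E\|x\|^2=1$. A *Parseval frame* is a matrix $G$ $(N\times L)$ with $GG^T=I$. When $L=N$ it is an orthonormal transform.

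*Definition 1 ($n$-Term Error):* Let
$$e_n(G)=E\Big[\min_{\|c\|_0\le n}\|G^Tx-c\|^2\Big],$$
and let $e_n^*$ be the minimum of $e_n(G)$ over orthonormal transforms.

A source with finitely many values is an *ensemble*. We represent it by the matrix $X$ $(N\times J)$ whose columns $x^j$ are these values, multiplied by the square roots of their probabilities. Columns of other matrices are denoted similarly. Put $K=XX^T$.

The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. The largest $\ell_1$ norm of a row or column of $A$ is $\|A\|_\Sigma$. This norm is submultiplicative and dominates $\|A\|_{op}$.

A matrix is *$n$-sparse* if each column has at most $n$ nonzero entries. Let $\mathrm{err}_n(S)$ be the Frobenius distance from $S$ to the $n$-sparse matrices, so that $e_n(G)=\mathrm{err}_n(G^TX)^2$.

*Definition 2 (Sparsity and Correlation):* For a matrix $S$, let
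$$\nu(S)=\sum_j\|s^j\|_1^2,\qquad \kappa(S)=\min\{\mathrm{Tr}\,D: D\text{ diagonal},\ SS^T\preceq D\}.$$

*Remark:* Diagonal dominance gives $SS^T\preceq\mathrm{diag}_i(\sum_j|S_{ij}|\,\|s^j\|_1)$, so $\kappa(S)\le\nu(S)$. If $S$ is $n$-sparse, then $\nu(S)\le n\|S\|^2$. If its rows are uncorrelated, meaning that $SS^T$ is diagonal, then $\kappa(S)=\|S\|^2$. We always have
$$\mathrm{err}_m(S)^2\le\nu(S)/m.\tag{1}$$

For an odd function $f$ and a singular value decomposition $A=U\Sigma V^T$, put $f[A]=Uf(\Sigma)V^T$. If $f(t)=t\,q(t^2)$ is a polynomial, then $f[A]=q(AA^T)A$. We use two standard facts.

**(F1)** Let $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. If $\hat A$ and $\hat B$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
$$\|g(\hat A)-g(\hat B)\|^2=\sum_{i,j}|g(a_i)-g(b_j)|^2(u_i^Tv_j)^2 .$$
For odd $g$, the left side equals $2\|g[A]-g[B]\|^2$. Inequalities between squared scalar differences therefore carry over to matrices.

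**(F2)** By Jackson's theorem [11], an odd (even) $\ell$-Lipschitz function on $[-b,b]$ is uniformly within $\epsilon$ of an odd (even) polynomial of degree $O(1+\ell b/\epsilon)$. If a polynomial of degree $k$ is bounded by $B$ on $[-1,1]$, its Chebyshev expansion shows that its absolute coefficients sum to at most $4B\,3^k$.

### B. Motivation and Main Result

A transform that is optimal at a fine level may have no large coefficients at all, as in Appendix III. In the other direction, a small generic rotation barely affects the coarse error but destroys exact sparsity. We therefore look for a transform that need not be optimal at any one level.

*Definition 3 (Factor and Stretch):* An orthonormal transform $H$ has factor $A$ and stretch $\Phi$ if
$$e_{\Phi(n,\epsilon)}(H)\le A\,e_n^*+\epsilon\qquad\text{for all } n\ge1,\ 0<\epsilon<1.\tag{2}$$

The stretch $\Phi=N$ is trivial. The issue is whether one function serves for all dimensions and all sources.

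**Theorem 1 (One Transform for All Rates):** *There is a function $\Phi$ such that, for every $N$, every source in $\mathbb R^N$ with $E\|x\|^2=1$ has an orthonormal transform with factor 34 and stretch $\Phi$.*

*Proof:* See Section II-D. ∎

*Remark:* The result transfers to the cost used in [1], which is $\mathcal C(G,\lambda)=E\sum_i\min((g_i^Tx)^2,\lambda)$ and is minimized by the SOT $G_\lambda$. Take any source with $\|x\|\le1$. At most $1/\lambda$ squared coefficients exceed $\lambda$, so $e_{\lceil1/\lambda\rceil}(G)\le\mathcal C(G,\lambda)$. Also $\mathcal C(H,\lambda')\le e_m(H)+\lambda'm$. Hence one transform $H$ satisfies
$$\mathcal C(H,\lambda')\le34\,\mathcal C(G_\lambda,\lambda)+\epsilon$$
for all $\lambda>0$ and $0<\epsilon<1$, where $\lambda'=\epsilon/(2\Phi(\lceil1/\lambda\rceil,\epsilon/2))$.

### C. Sparse Alignment

For $N\times J$ matrices define $d(F,S)=\min_O\|OS-F\|$, where $O$ is orthonormal. This is a pseudometric. By the Procrustes solution [1, Proposition 3],
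$$d(F,S)^2=\|F\|^2+\|S\|^2-2\|FS^T\|_*,$$
and a minimizer is the polar factor of $FS^T$.

This minimizer may destroy sparsity. The key step is that some nearly optimal rotation preserves it.

**Proposition 1 (Sparse Alignment):** *There is a function $\Psi$ with the following property. Let $F,S$ $(N\times J)$ be $n$-sparse with $\|F\|,\|S\|\le1$, and let $0<\epsilon<1$. Then some orthonormal $O$ satisfies*
$$\|OS-F\|\le d(F,S)+\epsilon,\qquad \mathrm{err}_{\Psi(n,\epsilon)}(OS)\le\epsilon.$$

*Proof:* Put $M=FS^T$, and let $D$ be diagonal with
$$D_i=\sum_j(|F_{ij}|+|S_{ij}|)(\|f^j\|_1+\|s^j\|_1).$$
Then $\mathrm{Tr}\,D\le4n$, $FF^T\preceq D$ and $SS^T\preceq D$. Row $i$ and column $i$ of $M$ have $\ell_1$ norm at most $D_i$. If $D_i=0$, row $i$ vanishes in both $F$ and $S$, and we ignore it.

*Step 1: Separating the scales.* For $u\in\mathbb Z$, let level $u$ consist of the indices with $4^{-u-1}<D_i\le4^{-u}$, and let $d_u$ be their number. Then $\sum_u4^{-u}d_u\le16n$.

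The block $M_{uv}$ has operator norm at most $2^{-u-v}$. It has rank at most $d_w$, where $w=\min(u,v)$. Thus
$$\|M_{uv}\|_*\le2^{-|u-v|}4^{-w}d_w .$$

Let $p=\lceil512n/\epsilon^2\rceil$. Collect the levels into groups of $p$ consecutive ones, using one of the $p$ possible offsets. Levels $u,v$ are separated for at most $|u-v|$ offsets. Averaged over the offsets, the part of $M$ outside the diagonal group blocks therefore has nuclear norm at most
$$\frac{2\cdot16n}{p}\sum_{l\ge1}l\,2^{-l}\le\frac{\epsilon^2}{8}.$$
Fix an offset for which this bound holds.

Let group $g$ have $m_g$ indices, and choose $b_g$ so that $4^{-p}b_g<D_i\le b_g$ on the group. Then $\sum_gb_gm_g\le\Lambda:=4^{p+1}n$. The square matrices $A_g=M_{gg}/b_g$ satisfy $\|A_g\|_\Sigma\le1$.

*Step 2: Making small singular values rare.* We use a log-determinant argument in the spirit of [12]. Let $t$ be uniform on $[0,t_0]$, where $t_0=\epsilon^2/(8\Lambda)$. For every complex $z$ we have $E\log|z+t|\ge\log(t_0/2e)$.

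Summing over the eigenvalues of $A_g$, we find $t_g\in[0,t_0]$ such that $B_g=A_g+t_gI$ satisfies
$$|\det B_g|\ge(t_0/2e)^{m_g}.$$
Since $\|B_g\|_{op}\le\|B_g\|_\Sigma\le2$, at most $m_g\log(4e/t_0)/\log(2/\tau)$ singular values of $B_g$ lie below $\tau<1$. Put $\epsilon'=\epsilon^2/(20\Lambda)$, and choose $\tau=\tau(n,\epsilon)$ so that this count is at most $\epsilon'm_g$.

*Step 3: The rotation.* Let $O_g$ be the polar factor of $B_g$, and let $O=\bigoplus O_g$. Then $O$ is a polar factor of $M'=\bigoplus b_gB_g$, and
$$\|M-M'\|_*\le\epsilon^2/8+t_0\Lambda=\epsilon^2/4 .$$
Therefore $\mathrm{Tr}[O^TM]\ge\|M\|_*-\epsilon^2/2$. This gives $\|OS-F\|^2\le d(F,S)^2+\epsilon^2$.

By (F2), choose an odd polynomial $q$ within $\sqrt{\epsilon'}$ of $\max(-1,\min(1,t/\tau))$ on $[-2,2]$. Let $Q=\bigoplus q[B_g]$. Step 2 gives $\|O_g-q[B_g]\|^2\le5\epsilon'm_g$. Since $SS^T\preceq D$,
$$\|(O-Q)S\|^2\le5\epsilon'\Lambda=\epsilon^2/4 .$$

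Finally, $\|Q\|_\Sigma\le\Gamma$, where $\Gamma$ depends only on $q$ and hence only on $n$ and $\epsilon$. Thus $\nu(QS)\le\Gamma^2n$. By (1), any $\Psi\ge4\Gamma^2n/\epsilon^2$ suffices. ∎

We take $\Psi(n,\epsilon)$ to be at least $n$ and nondecreasing in $n$.

### D. Merging the Designs for Different Rates

We select levels whose errors decrease geometrically, as in doubling algorithms for incremental clustering [10], and align each level with the previous one. Put $\rho=1+\sqrt2$, $\theta_k=\rho^{-k}$ and $\eta=10^{-4}$.

---

**Algorithm 1** Merging

1) *Level-wise designs:* For $k\ge0$, let $n_k$ be the least $n\ge1$ with $e_n^*\le\theta_k^2$. Let $G_k$ attain $e^*_{n_k}$, and let $S_k$ be a best $n_k$-sparse approximation of $G_k^TX$.
2) *Initialization:* Set $F_0=S_0$ and $m_0=1$.
3) *Alignment:* For $k=0,1,\dots$, apply Proposition 1 to $F_k$ and $S_{k+1}$ with accuracy $\eta\theta_{k+1}$, obtaining $O$. Set
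$$m_{k+1}=\Psi(\max(m_k,n_{k+1}),\eta\theta_{k+1}),$$
and let $F_{k+1}$ be a best $m_{k+1}$-sparse approximation of $OS_{k+1}$.
4) *Output:* An orthonormal $H$ with $H^TX=\lim F_k$.

---

*Proof of Theorem 1:* First let the source be an ensemble. All $S_k$ and $F_k$ have norm at most one. We have $d(S_k,X)\le\theta_k$, and hence $d(F_k,X)\le(1+\eta)\theta_k$. It follows that
$$\|F_{k+1}-F_k\|\le d(F_k,S_{k+1})+2\eta\theta_{k+1}\le(1+2\eta)(\theta_k+\theta_{k+1}).$$
So $F_k$ converges to some $F$ with $d(F,X)=0$. This means that $F=H^TX$ for an orthonormal $H$. Since $(\rho+1)/(\rho-1)=\rho$,
$$\|H^TX-F_k\|\le(1+2\eta)\rho\,\theta_k.\tag{3}$$

Given $n$ and $\epsilon$, put $\theta^2=\max(e_n^*,\epsilon/34)$. Let $k$ be the largest index with $\theta_k\ge\theta$. Then $n_0,\dots,n_k\le n$ and $k\le\log_\rho\sqrt{34/\epsilon}$. Iterating $\Psi$ therefore bounds $m_k$ by a function $\Phi(n,\epsilon)$ of $n$ and $\epsilon$ alone.

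Since $\theta_k<\rho\theta$, (3) gives
$$e_{m_k}(H)\le(1+2\eta)^2\rho^4\theta^2\le34\,\theta^2\le34\,e_n^*+\epsilon .$$

For a general source, approximate $x$ in mean square by ensembles and take a limit point of their transforms. The quantity $e_n(G)^{1/2}$ is 1-Lipschitz in $x$ and continuous in $G$, so (2) passes to the limit. ∎

*Remark:* Our $\Psi$ is triply exponential in $n/\epsilon^2$, and $\Phi$ iterates it $O(\log(2/\epsilon))$ times. Algorithm 1 is an existence proof, since it starts from optimal designs. It applies equally to any finite family of transforms, such as those met during annealing in [1]. In that case $e_n^*$ is replaced by the best error within the family.

## III. Main Algorithm

We now construct a rate-independent transform directly from an ensemble. Fix $\beta\in(1,2]$. In this section and in Appendices I and II, constants $C$ depend only on $\beta$.

### A. Spectral Bands

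Draw $\theta$ uniformly from $[0,1)$ and put $a_u=\beta^{u+\theta}$ for $u\in\mathbb Z$. Let $X_u$ be the part of the singular value decomposition of $X$ with singular values in $[a_u,\beta a_u)$. Let $d_u$ be its rank, so that $\sum_ua_u^2d_u\le1$.

Cutting a spectrum at a random location is a device of Connes [13]. Here it allows each band to inherit the sparsity of the data.

**Proposition 2 (Bands Remain Sparse):** *Suppose $\|X\|=1$, $\|X-S\|^2\le\gamma$, $\nu(S)\le n$ and $\kappa(S)\le\kappa$, where $0<\gamma\le1\le\kappa\le n$. There are matrices $\tilde X_u$, depending on $\theta$, such that*
$$E\sum_u\|X_u-\tilde X_u\|^2\le C\sqrt\gamma,\qquad\|\tilde X_u\|_{op}\le3a_u,\qquad\sum_j\Big(\sum_u\|\tilde x_u^j\|_1\Big)^2\le\Lambda^2,$$
*where $\log\Lambda=C\kappa^2\gamma^{-7/2}\log(2n/\gamma)$.*

*Proof:* See Appendix I. ∎

### B. Volume Sampling

Let $Z$ have rank $d$. Select a set $\mathcal J$ of $d$ columns with probability proportional to $\det(Z_{\mathcal J}^TZ_{\mathcal J})$. Normalize these columns to obtain $Y$, and set
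$$H(Z)=Y(Y^TY)^{-1/2}.$$
This is an orthonormal basis for the range of $Z$.

Orthogonalizing selected columns is also the idea behind the localized orbitals of Damle, Lin and Ying [14]. The next result gives a dimension-free guarantee when the selection is made by volume.

**Proposition 3 (Sampled Bases Remain Sparse):** *Let the nonzero singular values of $Z$ lie in $[1,2]$, and let $\|\tilde Z\|_{op}\le3$. For $0<\sigma<1$ and $R\ge1$, there is a random $\tilde H$ with $\|\tilde H\|_\Sigma\le(3R)^{C/\sigma^4}$ and*
$$E\|H(Z)-\tilde H\|^2\le C\Big(\sigma d+\frac{\|Z-\tilde Z\|^2}{\sigma^2}+\frac1{\sigma^7R}\sum_j\|z^j\|\,\|\tilde z^j\|_1\Big).$$

*Proof:* See Appendix II. ∎

### C. Algorithm

---

**Algorithm 2** Rate-Independent Design

1) *KLT:* Compute the singular value decomposition of $X$.
2) *Bands:* Draw $\theta$ and form the matrices $X_u$.
3) *Rotation within bands:* For each nonempty band, compute $H_u=H(X_u)$.
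4) *Output:* List the $H_u$ in order of decreasing $a_u$, and complete them to an orthonormal transform $H$.

---

With the sequential sampler of [15], the cost is that of PCA plus $O(N^2J)$ operations. No rate or sparsity level is an input.

**Theorem 2 (A KLT-Compatible Design):** *Let $\|X\|=1$, and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $K$. Algorithm 2 always gives*
$$\beta^{-2}\,\mathrm{diag}(\mu)\preceq H^TKH\preceq\beta^2\,\mathrm{diag}(\mu).\tag{4}$$
*With probability at least 0.9, the following holds simultaneously for all Parseval frames $G$, all matrices $S$, and all $n,\kappa\ge1$ and $0<\gamma\le1$. If*
$$\|G^TX-S\|^2\le\gamma,\qquad\nu(S)\le n,\qquad\kappa(S)\le\kappa,$$
*then*
$$e_m(H)\le C\gamma^{1/7}\quad\text{for all}\quad m\ge(2n)^{C\kappa^2/\gamma^5}.\tag{5}$$

*Proof:* The matrix $H^TKH$ is block diagonal, and block $u$ has the same eigenvalues as band $u$ of $K$. This gives (4).

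Fix $G,S,n,\kappa,\gamma$ as in the hypothesis. We may assume $\kappa\le n$. The algorithm commutes with isometric embeddings of the range of $X$, so we may replace $X$ by $G^TX$.

Take $\tilde X_u$ from Proposition 2. By Cauchy–Schwarz, $\sum_{u,j}\|x^j\|\,\|\tilde x_u^j\|_1\le\Lambda$. In each nonempty band, apply Proposition 3 with
$$Z=X_u/a_u,\qquad\tilde Z=\tilde X_u/a_u,\qquad\sigma=\gamma^{1/6}/2,\qquad R=\Lambda\sigma^{-8}.$$
Multiplying by $a_u^2$ and summing gives
$$E\sum_ua_u^2\|H_u-\tilde H_u\|^2\le C(\sigma+\sqrt\gamma/\sigma^2)\le C\gamma^{1/6}.$$

Now $H_u^TX=H_u^TX_u$, and
$$\|H_u^TX_u-\tilde H_u^T\tilde X_u\|\le\|X_u-\tilde X_u\|+3a_u\|H_u-\tilde H_u\|.$$
Let $\tilde F$ stack the blocks $\tilde H_u^T\tilde X_u$, with zero rows for the basis vectors added in step 4. Then
$$E\|H^TX-\tilde F\|^2\le C\gamma^{1/6},\qquad\nu(\tilde F)\le\Lambda^2(3R)^{C/\sigma^4}\le\gamma\,(2n)^{C\kappa^2/\gamma^5}.$$
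By (1), $E\,e_m(H)\le C\gamma^{1/6}$ for $m$ as in (5).

For each $\gamma=2^{-k}$, $k\ge0$, choose $G,S,n,\kappa$ giving the smallest admissible integer $m$. Apply Markov's inequality with failure probability $1/(20(k+1)^2)$. These probabilities sum to less than 0.1, and $(k+1)^22^{-k/6}\le C2^{-k/7}$. Rounding a general $\gamma$ up to a power of two completes the proof. ∎

*Discussion:* If $e_n(G)\le\gamma$, let $S$ retain the $n$ largest coefficients of each column. One may always take $\kappa=n$, so (5) needs no further assumption on the data. If the retained coefficients are uncorrelated, then $\kappa=1$ and $m$ is polynomial in $n$ for fixed $\gamma$. Their supports may depend on each other arbitrarily.

By (4), every linear approximation error of $H$ is within a factor $\beta^2$ of that of the KLT. On a zero-mean Gaussian source with covariance $K$, the same holds for $\mathcal C(H,\lambda)$ at every $\lambda$. Thus, up to the losses in (5), sparse transform design only needs to resolve near-degeneracies of the KLT. The examples in [1, Section II-E] all have exactly degenerate covariances.

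## IV. Limits of Rate Independence

### A. The Error Factor

**Theorem 3 (Lower Bound on the Factor):** *If, for some function $\Phi$, every ensemble has an orthonormal transform with factor $A$ and stretch $\Phi$, then $A\ge4/3$.*

*Proof:* Fix $0<\eta<1$ and put $m=\Phi(1,\eta)$. Choose a power of two $k\ge3m/\eta^2$. Put $m'=\Phi(k,\eta)$ and $\tau^2=\eta/\max(m,m')$.

Let $N$ be a power of two with $\sqrt{k/N}\le\eta\tau^2$. Divide the orthonormal Walsh basis into groups of $k$ vectors. Define the source as follows.

- With probability 1/3, $x$ is a uniformly chosen coordinate vector $x'$.
- With probability 2/3, $x$ is $x''=k^{-1/2}\sum\pm w_i$, summed over a uniformly chosen group with independent fair signs.

Then $e_1^*\le2/3$ and $e_k^*\le1/3$.

For a column $h$ of an orthonormal $H$, let $a(h)$ be the energy in its coordinates of magnitude at least $\tau$. Let $b(h)$ be its energy in the Walsh groups on which it has norm at least $\tau$. These involve at most $\tau^{-2}$ coordinates and $k\tau^{-2}$ Walsh vectors. As in the uncertainty principle of [16], the cosine between the two subspaces is at most $\sqrt{k/N}\,\tau^{-2}\le\eta$. Hence $a(h)+b(h)\le1+\eta$. Let $a$ and $b$ be the averages over $h$.

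Among the largest $\max(m,m')$ coefficients, those below $\tau$ carry energy at most $\eta$. The mean retained energy is therefore at most $a+\eta$ for $x'$, and at most $b+\eta$ for $x''$. Moreover, $E\sum_h(h^Tx'')^4\le3/k$, so $m$ terms retain on average at most $\sqrt{3m/k}\le\eta$ of $x''$. Thus
$$e_m(H)\ge1-a/3-\eta,\qquad e_{m'}(H)\ge(1+a)/3-2\eta .$$
The sum is at least $4/3-3\eta$. By (2), it is at most $A+2\eta$. Let $\eta\to0$. ∎

### B. The Stretch

The next obstruction holds even for redundant frames, and even for very weak demands at the coarse level.

**Theorem 4 (Superpolynomial Stretch):** *There is an absolute constant $C$ with the following property. Let $\ell\ge2$ and $m,r\ge1$ be integers. For every sufficiently large multiple $k$ of $\ell$, there is an ensemble with*
$$e_1^*\le1/\ell,\qquad e_k^*=0,$$
*for which every Parseval frame $H$ satisfies*
$$e_m(H)\ge\tfrac12\qquad\text{or}\qquad e_{k^r}(H)\ge(C\ell mr)^{-Cr}.$$
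*Both bounds on $e^*$ are witnessed by sparse matrices $S$ with $\kappa(S)\le4\ell$.*

*Proof:* See Appendix III. ∎

**Corollary 1:** *Let $\psi(t)\to\psi(0)=0$ as $t\to0$. Suppose every ensemble has a Parseval frame with $e_{\Phi(n,\epsilon)}(H)\le\psi(e_n^*)+\epsilon$ for all $n$ and $\epsilon$. Then, for an absolute $c>0$ and all sufficiently small $\epsilon$,*
$$\liminf_{n\to\infty}\frac{\log\Phi(n,\epsilon)}{\log n}\ge\frac{c\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Proof:* Choose $\ell$ with $\psi\le1/8$ on $[0,1/\ell]$, and put $m=\Phi(1,1/8)$. This excludes the first alternative in Theorem 4. Let $k$ be the largest multiple of $\ell$ not exceeding $n$. For large $n$, we obtain $\Phi(n,\epsilon)>k^r$ whenever $\epsilon<(C\ell mr)^{-Cr}$. Take the largest such $r$. ∎

*Remark:* Taking $\psi(t)=At$ shows that no finite factor admits a stretch polynomial in $n$ and $1/\epsilon$. Theorem 4 also shows that the exponent in (5) must grow as $\gamma\to0$, even for bounded $\kappa$ and for any other rate-independent design.

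## V. Conclusion

Every finite-energy source has one orthonormal transform that competes with the best transforms at all sparsity levels, with a constant factor in error and a dimension-free stretch. For ensembles, a weaker error guarantee is attained by rotating within KLT bands, with no iteration and no target rate. Rate independence also has a provable cost: the best factor lies between 4/3 and 34, and the stretch is superpolynomial.

We have not determined the best factor or the true growth of the stretch. We also do not know whether the dependence on $\kappa$ can be removed from (5).

## Appendix I: Proof of Proposition 2

*Step 1: Smoothing the bands.* Put $\eta=(\beta-1)\sqrt\gamma/4$ and $\ell=2/\eta$. Define an odd, continuous $f$ as follows on the positive axis. It vanishes outside $[1,\beta]$, equals $t$ on $[1+\eta,\beta-\eta]$, and is linear on the two remaining intervals. Then $|f|\le2$, and $f$ is $\ell$-Lipschitz. Let $f_u(t)=a_uf(t/a_u)$.

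A fixed $t\ne0$ falls in a transition interval of some $f_u$ with probability at most $C\eta$. Hence
$$E\sum_u\|X_u-f_u[X]\|^2\le C\eta,\qquad E\sum_u|f_u'(t)|^2\le C/\eta .$$
By Cauchy–Schwarz, $E\sum_u|f_u(a)-f_u(b)|^2\le C|a-b|^2/\eta$. Fact (F1) now gives
$$E\sum_u\|f_u[X]-f_u[S]\|^2\le C\gamma/\eta .$$
Both matrix errors are $O(\sqrt\gamma)$.

*Step 2: Removing rows of large variance.* Let $D^0$ attain $\kappa(S)$, and let $D$ be diagonal with
$$D_i=D_i^0+\frac1n\sum_j|S_{ij}|\,\|s^j\|_1 .$$
Then $SS^T\preceq D$ and $\mathrm{Tr}\,D\le2\kappa$. Row $i$ of $SS^T$ has $\ell_1$ norm at most $nD_i$.

Put $M=\kappa\ell^2/\sqrt\gamma$. Obtain $S_u$ from $S$ by zeroing the rows with $D_i>Ma_u^2$, and let $r_u$ be their number. Summing geometric series gives, for $D_i>0$ in the second bound,
$$\sum_ua_u^2r_u\le\frac{C\kappa}M,\qquad\sum_{u:\,D_i\le Ma_u^2}\frac{D_i}{a_u^2}\le CM.\tag{6}$$

Let $g(t)=1/(t+\mathrm i)$, so that
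$$|g(a)-g(b)|=\frac{|a-b|}{\sqrt{(1+a^2)(1+b^2)}}.$$
Since $f$ is supported in $[-2,2]$, we have $|f(a)-f(b)|\le C\ell\,|g(a)-g(b)|$.

The resolvents $g(\hat S/a_u)$ and $g(\hat S_u/a_u)$ differ by a matrix of rank at most $2r_u$ and operator norm at most 2. By (F1) and (6),
$$\sum_u\|f_u[S]-f_u[S_u]\|^2\le C\ell^2\sum_ua_u^2r_u\le C\sqrt\gamma .$$

*Step 3: Polynomial approximation.* The matrix $K_u=S_uS_u^T/a_u^2$ satisfies $\|K_u\|_{op}\le M$ and $\|K_u\|_\Sigma\le nM$.

The even function $f(t)/t^3$, set to zero at the origin, is $C\ell$-Lipschitz and bounded by 2. By (F2), it is within $M^{-3/2}$ of a polynomial $q(t^2)$ on $[-\sqrt M,\sqrt M]$. The degree of this polynomial is
$$k\le C\ell M^2\le C\kappa^2\gamma^{-7/2}.$$
On the same interval, $p(t)=t^3q(t^2)$ satisfies $|p-f|\le t^2/M\le1$. Define
$$\tilde X_u=a_u\,p[S_u/a_u]=q(K_u)K_uS_u .$$
Then $\|\tilde X_u\|_{op}\le3a_u$.

Since $a_u^2K_u$ is dominated by the restriction of $D$ to the retained rows, (6) gives
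$$\sum_u\|f_u[S_u]-\tilde X_u\|^2\le\sum_u\frac{a_u^2\,\mathrm{Tr}\,K_u^2}{M^2}\le\sum_u\sum_{i:\,D_i\le Ma_u^2}\frac{D_i^2}{M^2a_u^2}\le\frac{C\kappa}M\le C\sqrt\gamma .$$
Together with Steps 1 and 2, this proves the error bound.

Finally, (F2) gives $\|q(K_u)\|_\Sigma\le12(3nM)^k$. By (6),
$$\sum_u\|K_us_u^j\|_1\le\sum_i|S_{ij}|\sum_{u:\,D_i\le Ma_u^2}\frac{nD_i}{a_u^2}\le CnM\|s^j\|_1 .$$
Thus $\sum_u\|\tilde x_u^j\|_1\le CnM(3nM)^k\|s^j\|_1$. Squaring, summing over $j$, and using $\nu(S)\le n$ and $\kappa\le n$ gives the stated $\Lambda$. ∎

## Appendix II: Proof of Proposition 3

*Step 1: The sampling law.* Let $W$ be obtained from $Z$ by replacing its nonzero singular values with ones. Then $Z=(ZZ^T)^{1/2}W$ and $\|w^j\|\le\|z^j\|\le2\|w^j\|$. Zero columns of $Z$ are never selected and are ignored below. By the Cauchy–Binet formula,
$$Pr(\mathcal J)=\det(W_{\mathcal J}^TW_{\mathcal J}),\qquad Pr(j\in\mathcal J)=\|w^j\|^2 .$$

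We generate this law sequentially, as in [15]. Draw independent indices $j_1,j_2,\dots$ with probabilities $\|w^j\|^2/d$. Accept a draw with probability $\|Pw^j\|^2/\|w^j\|^2$, where $P$ projects onto the orthogonal complement of the columns accepted so far.

After $k$ acceptances, a draw is accepted with probability $(d-k)/d$. The next accepted index is $j$ with probability $\|Pw^j\|^2/(d-k)$. Hence the first $k$ accepted indices form a given set $I$ with probability $\det(W_I^TW_I)/\binom dk$.

*Step 2: Small singular values.* We use the cofactor calculation familiar from subset selection [17]. Take $k=d-\lfloor\sigma d\rfloor$, and let $I$ be the first $k$ accepted indices. Since $Z_I^TZ_I\succeq W_I^TW_I$,
$$\mathrm{Tr}(Y_I^TY_I)^{-1}\le\sum_{j\in I}\|z^j\|^2\,\frac{\det(W_{I\setminus j}^TW_{I\setminus j})}{\det(W_I^TW_I)} .$$
The expectation of the right side is at most $4d\binom d{k-1}/\binom dk\le4d/\sigma$.

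So $Y_I$ has on average at most $4\sigma d$ singular values below $\sigma$. By interlacing, $Y$ has on average at most $5\sigma d$. With $g(t)=\max(-1,\min(1,t/\sigma))$, it follows that
$$E\|H(Z)-g[Y]\|^2\le5\sigma d.\tag{7}$$

*Step 3: Passing to $\tilde Z$.* Let $\tilde y^j$ be the projection of $\tilde z^j/\|z^j\|$ onto the unit ball. Let $\tilde Y$ have these columns for $j\in\mathcal J$, and put $V=\sum_j\|z^j\|\,\|\tilde z^j\|_1$. The inclusion probabilities give
$$E\|Y-\tilde Y\|^2\le\|Z-\tilde Z\|^2,\qquad E\sum_{i,j}|\tilde Y_{ij}|\le V.$$

*Step 4: Pruning.* Let $m=\lceil d/\sigma\rceil$, and let $B$ have columns $b_l=\tilde y^{j_l}$ for $l\le m$. These columns are independent and have norm at most one. They satisfy $E\,b_lb_l^T\preceq9I/d$.

Put $\Omega=\sup_{\|v\|=1}\sum_l|b_l^Tv|$. Symmetrization and the contraction principle [18, Lemma 6.3 and Theorem 4.12] give, with independent fair signs $\varepsilon_l$,
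$$E\,\Omega^2\le\frac{18m^2}d+32\,E\Big\|\sum_l\varepsilon_lb_l\Big\|^2\le\frac{Cd}{\sigma^2}.$$
Pietsch factorization [19] provides a diagonal $D'$ with $B^TB\preceq D'$ and $\mathrm{Tr}\,D'\le\frac\pi2\Omega^2$.

Zero the columns of $\tilde Y$ that come from draws with $D'_l>\sigma^{-5}$. Their expected number is at most $C\sigma^3d$. Also zero the columns accepted after draw $m$. Their expected number is $d(1-1/d)^m\le C\sigma^3d$. The remaining matrix has squared operator norm at most $\sigma^{-5}$.

Next zero all rows and columns with $\ell_1$ norm above $R$. On average there are at most $2V/R$ of them, and each has squared norm at most $\sigma^{-5}$. The resulting matrix $Y'$ satisfies $\|Y'\|_{op}\le\sigma^{-5/2}$, $\|Y'\|_\Sigma\le R$, and
$$E\|Y-Y'\|^2\le C\big(\|Z-\tilde Z\|^2+\sigma^3d+\sigma^{-5}V/R\big).\tag{8}$$

*Step 5: Polynomial approximation.* By (F2), some odd polynomial $q$ of degree $O(\sigma^{-4})$ is within $\sqrt\sigma$ of $g$ on $[-\sigma^{-5/2},\sigma^{-5/2}]$. Set $\tilde H=q[Y']$. Then
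$$\|\tilde H-g[Y']\|^2\le\sigma d,\qquad\|\tilde H\|_\Sigma\le(3R)^{C/\sigma^4}.$$
By (F1), $\|g[Y]-g[Y']\|\le\|Y-Y'\|/\sigma$. Combining these bounds with (7) and (8) proves the proposition. ∎

## Appendix III: Proof of Theorem 4

Put $q=k/\ell+1$, so that $q\le k$, and define
$$L=1024\,mr^2,\qquad B=(10\ell Lr^2)^r,\qquad\epsilon=(6BL)^{-2},\qquad s=\lceil4k^r/\epsilon\rceil .$$
Then $\epsilon\ge(C\ell mr)^{-Cr}$. Let $\rho_0=Lr^2/(q-1)$ and $\delta=s\rho_0^{r+1}$. Both are $O(1/k)$ when $\ell,m,r$ are fixed. Take $k$ large enough that $\rho_0\le1$ and $\delta\le1/(2L)$.

*Step 1: The ensemble.* Finite biregular bipartite graphs exist with any prescribed degrees at least two and arbitrarily large girth [20]. Take one with $J$ *points* of degree $k$, $N=Jk/q$ *lines* of degree $q$, and girth above $20sr$.

By [21], its edges can be signed so that the signed incidence matrix $\mathcal I$ $(N\times J)$ satisfies
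$$\|\mathcal I\|_{op}\le\sqrt{k-1}+\sqrt{q-1}\le2\sqrt k .$$
Put $X=\mathcal I/\sqrt{kJ}$ and $T=JX^TX$, so that $0\preceq T\preceq4I$. The matrix $X$ is $k$-sparse. Hence $e_k^*=0$, and $\kappa(X)\le4N/J\le4\ell$.

Since $N\ge J$, some orthonormal transform has coefficient matrix $(T/J)^{1/2}$, padded with zero rows. Moreover,
$$\|T^{1/2}-I\|^2\le\|T-I\|^2=J(q-1)/k=J/\ell .$$
Thus $e_1^*\le1/\ell$, witnessed by the padded matrix $I/\sqrt J$, which has $\kappa=1$.

*Step 2: Test matrices.* Let $\mathrm{dist}$ be half the graph distance between points. For $i\le r$, let $A_i(y,y')$ be the product of the signs along the shortest path if $\mathrm{dist}(y,y')=i$, and zero otherwise. Then $A_0=I$ and $A_1=k(T-I)$.

On a tree, the signs can be removed by flipping signs at vertices. Counting paths therefore gives
$$A_1A_i=A_{i+1}+(q-2)A_i+k_i(q-1)A_{i-1},\qquad1\le i<r,$$
where $k_1=k$ and $k_i=k-1$ for $i>1$. Since $\|A_1\|_{op}\le3k$, induction gives $\|A_i\|_{op}\le(5k)^i$.

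For $-1\le z\le Lr^2$, define
$$Y(z)=\delta I+\sum_{i=0}^r\Big(\frac z{q-1}\Big)^iA_i .$$
Then
$$\|Y(z)\|_{op}\le B,\qquad\mathrm{Tr}[Y(z)T]=J(1+\delta+z).\tag{9}$$

We claim that every principal submatrix of $Y(z)$ of size at most $s$ is positive semidefinite.

On the points of the infinite biregular tree, the kernel $\rho^{\mathrm{dist}}$ is positive semidefinite for $-1/(q-1)\le\rho\le1$. This is a kernel of Haagerup's type [22]. To verify the property, assign unit vectors to points, moving outward from a root. If a new line is attached at a point with vector $\xi$, give its other $q-1$ points the vectors $\rho\xi+\zeta_y$. The $\zeta_y$ lie in new orthogonal coordinates and have Gram matrix
$$(1-\rho)(I+\rho\mathbf 1\mathbf 1^T)\succeq0 .$$
The resulting inner products are $\rho^{\mathrm{dist}}$.

Now split a set of at most $s$ points into connected components under the relation $\mathrm{dist}\le r$. The submatrix of $Y(z)$ is block diagonal over these components. By the girth bound, each component embeds isometrically in the tree.

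After sign flips, each block is $\delta I$ plus the kernel with $\rho=z/(q-1)$, with its entries at distances above $r$ deleted. The deleted part has operator norm at most $s\rho_0^{r+1}=\delta$. This proves the claim.

*Step 3: Bounding the largest entry of a sparse vector.* Take the nodes $z_0=-1$ and $z_t=Lt^2$ for $1\le t\le r$. Let $c_t$ be the Lagrange weights for evaluation at zero. Then $0<c_0<1$, and for $t\ge1$,
$$|c_t|=\frac1{1+z_t}\cdot\frac{2(r!)^2}{(r-t)!\,(r+t)!}\le\frac2{1+z_t}.$$
Interpolation is exact in degree $r$, so $\sum_tc_tY(z_t)=(1+\delta)I$.

Let $v$ have at most $s$ nonzero entries, and let $j$ be in its support. Each $Y(z_t)$ is positive semidefinite on that support and has diagonal $1+\delta$. Cauchy–Schwarz gives
$$|(Y(z_t)v)_j|^2\le(1+\delta)\,v^TY(z_t)v .$$
Consequently,
$$\|v\|_\infty\le\sum_t|c_t|\,\big(v^TY(z_t)v\big)^{1/2}.\tag{10}$$

*Step 4: Conclusion.* Let $H$ be a Parseval frame with $e_{k^r}(H)<\epsilon$, and put $F=\sqrt J\,H^TX$. Then $F^TF=T$ and $\|F\|^2=J$. Each row of $F$ has squared norm at most 4.

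Let $F'$ retain the entries whose square is at least $\epsilon/k^r$. Each row of $F'$ has at most $s$ nonzero entries, and $\|F-F'\|^2\le2J\epsilon$. By (9),
$$\mathrm{Tr}[Y(z_t)F'^TF']\le J\big(1+z_t+\delta+3B\sqrt\epsilon\big)\le J(1+z_t+1/L).$$
Apply (10) to the rows $v$ of $F'$ and use Minkowski's inequality:
$$\Big(\frac1J\sum_v\|v\|_\infty^2\Big)^{1/2}\le\frac1{\sqrt L}+\sum_{t=1}^r\frac3{\sqrt{z_t}}\le\frac{4r}{\sqrt L}.$$

Call an entry of $F$ large if its square is at least $1/(4m)$. All large entries are retained in $F'$. By the last bound, they occupy at most $64mr^2J/L=J/16$ rows, so their total energy is at most $J/4$.

Any $m$ other entries per column contribute at most another $J/4$. Thus $m$ terms per column retain at most half of the energy, and $e_m(H)\ge1/2$. ∎

## References

[1] O. G. Sezer, O. G. Guleryuz, and Y. Altunbasak, "Approximation and compression with sparse orthonormal transforms," *IEEE Trans. Image Process.*, vol. 24, 2015.

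[2] A. Said and W. A. Pearlman, "A new, fast, and efficient image codec based on set partitioning in hierarchical trees," *IEEE Trans. Circuits Syst. Video Technol.*, vol. 6, 1996.

[3] A. E. Litvak and K. Tikhomirov, "Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis," *Ann. Appl. Probab.*, vol. 28, 2018.

[4] M. Gao, Z. Ji, and C. Liu, "A correlation-gap bound for nonlinear Gaussian PCA," arXiv:2607.15035, 2026.

[5] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," in *Proc. COLT*, 2017.

[6] G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, "Simple alternating minimization provably solves complete dictionary learning," arXiv:2210.12816, 2022.

[7] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," in *Proc. COLT*, 2019.

[8] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

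[9] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, 2003.

[10] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[11] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[12] B. Fuglede and R. V. Kadison, "Determinant theory in finite factors," *Ann. of Math.*, vol. 55, 1952.

[13] A. Connes, "Classification of injective factors," *Ann. of Math.*, vol. 104, 1976.

[14] A. Damle, L. Lin, and L. Ying, "Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix," *J. Chem. Theory Comput.*, vol. 11, 2015.

[15] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, vol. 3, 2006.

[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

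[17] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *Proc. SODA*, 2009.

[20] Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, and A. J. Woldar, "Graphs of prescribed girth and bi-degree," *J. Combin. Theory Ser. B*, vol. 64, 1995.

[21] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015.

[22] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.
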